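# No Short Distribution Feature for the Earth Mover's Distance, Even with Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An image can be described by a bag of $n$ local features. For kernel distances, such a bag can be replaced by a short random vector. This paper asks whether the same is possible for the Earth Mover's Distance (EMD), allowing the representation to be refitted to the two bags in any fixed number of rounds. It is not. For all constants $\alpha$, $p$ and $\varepsilon>0$, approximating EMD within a factor $\alpha$ in $p$ rounds requires $n^{1-\varepsilon}$ bits, already in dimension $\log_2 n$, where the complete histogram takes $2n$ bits. Hence every constant-pass, constant-factor streaming algorithm needs almost linear memory. To our knowledge, the best published lower bound for an arbitrary constant factor was $\Omega(\log n)$. The proof simulates a $p$-round protocol by a quantum-style procedure with $p$ sparse queries. We also show that a non-adaptive feature needs $n^{\Omega(1)}$ bits for a small constant additive error, and that a feature of polylogarithmic length loses a factor $\Omega(\log n/\log\log n)$.

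## 1 Introduction

Bags of local features are commonly compared in two ways. One can quantize each bag into a histogram, which is compact but loses information. One can also evaluate a metric between the bags, which requires keeping all their points.

Shan and Zhang [17] showed that this conflict disappears for the maximum mean discrepancy. Their randomized distribution feature averages random Fourier features over a bag, and its length depends only on the desired accuracy. They suggested data-dependent versions as a next step.

The question behind their work is whether the metric-based model can always be made compact in this way. The main test case is EMD, the standard matching-based metric for images [16]. There were reasons for hope. In the plane, EMD has constant-factor sketches of arbitrarily small polynomial size [1]. In high dimension, the same holds for the cost of a minimum spanning tree, and a few adaptive passes bring that factor close to one [7].

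This paper shows that high-dimensional EMD behaves differently. Its contributions are as follows.

- With any constant number of adaptive rounds, every constant-factor approximation needs $n^{1-o(1)}$ bits. The exponent is optimal, and the bound carries over to multi-pass streams.
- The proof gives a general simulation of bounded-round protocols for noise-tolerant functions of the difference of two histograms.
- For non-adaptive features, a factor $\alpha$ needs $n^{\Omega(1/\alpha)}/O(\alpha)$ bits. The additive guarantee of [17] therefore has no analogue for EMD, since this bound also holds in an additive form.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the results, Section 5 applies them, and Section 6 concludes. All proofs are in the Appendix.

## 2 Related works

Andoni, Indyk and Krauthgamer [2] embedded high-dimensional EMD into $\ell_1$ with polylogarithmic distortion. Building on Khot and Naor [12], they also proved that an $s$-bit protocol with factor $\alpha$ satisfies $s\alpha=\Omega(\log n)$, for any number of rounds. Chen, Jayaram, Levi and Waingarten [8] obtained a factor $\tilde O(\log n)$ with two passes and polylogarithmic memory. Andoni, Krauthgamer and Razenshteyn [3] excluded constant-size, constant-factor sketches in the plane. Recent bounds on the $L_1$ distortion of EMD over grids [9] concern embeddings rather than general summaries.

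Several ingredients of our proofs come from elsewhere.

- The graphs with equal local statistics adapt the degree padding of Kapralov, Mitrović, Norouzi-Fard and Tardos [11].
- Placing a graph of large girth in a cube through a homology cover is due to Arzhantseva, Guentner and Špakula [4] and Ostrovskii [14].
- Matching moments by rare large objects follows Raskhodnikova, Ron, Shpilka and Smith [15].
- Large random offsets appear in reductions from streaming to linear sketching [10, 13].
- We use the Hellinger cut-and-paste identity [5] and the quantum hybrid argument [6]. Theorem 2 uses the code quotients of [2, 12].

The main new step is the simulation in Lemma 1, together with the analysis that lets it handle interaction.

## 3 Preliminary

**Table 1.** Notations used in this paper

| Symbol | Meaning |
|---|---|
| $V=\{0,1\}^d$ | Domain of the local features |
| $A,B$ | Bags (multisets) of $n$ points of $V$ |
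| $e_x\in\mathbb Z^V$ | Histogram of the single point $x$ |
| $\mathbb E_x$ | Average over uniform $x\in V$ |
| $h_2$ | Binary entropy |

### 3.1 Earth Mover's Distance

The ground distance is $\|x-y\|_1^\theta$, where $\theta=1$ gives the Hamming distance and $\theta=1/2$ the Euclidean distance. $\mathrm{EMD}(A,B)$ is the least average distance in a perfect matching between $A$ and $B$. For $v\in\mathbb Z^V$ put

$$\|v\|_*=\sup\Big\{\sum_x f(x)v_x:\ f\text{ is 1-Lipschitz},\ f(0)=0\Big\}.$$

By Kantorovich duality, $n\,\mathrm{EMD}(A,B)=\|v\|_*$ whenever the two histograms differ by $v$ plus a multiple of $e_0$.

### 3.2 Features and protocols

An *$s$-bit distribution feature* is a random map from bags to $\{0,1\}^s$. The same map is applied to both bags, and an arbitrary decoder sees the map and its two values. Vectors stored with finite precision are examples.

In a *$p$-round protocol*, Alice holds $A$ and Bob holds $B$. They share randomness and send $p$ messages in turn, starting with Alice. The last receiver outputs an estimate. Computation is unrestricted, and the cost is the maximum total number of bits sent.

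An estimate is an *$\alpha$-approximation* if, for every input, it lies between $\mathrm{EMD}(A,B)$ and $\alpha\,\mathrm{EMD}(A,B)$ with probability at least $2/3$.

### 3.3 Patterns and tests

A *pattern* $S$ is a finite set of atoms, each with a sign, together with a probability distribution on partitions of the atoms. Subsets of $S$ are patterns by restriction.

To *place* $S$ in $V$, treat the $d$ coordinates independently. In each coordinate, draw a partition and give every block an independent uniform bit. Each atom $a$ then has a uniformly distributed position $x_a$. Put $w_a=\operatorname{sign}(a)e_{x_a}$ and $w_S=\sum_{a\in S}w_a$.

For a finite set $\Omega$, let $T_w$ be translation by $w\in\mathbb Z^V$ on $\ell_2(\mathbb Z^V\times\Omega)$. Define

$$Q=\mathbb E_x\,(T_{e_x}-1)^*(T_{e_x}-1),$$

and let $\Pi$ be the spectral projection of $Q$ onto $[0,\tau]$. It commutes with all translations. Hence, for independent uniform $x_1,\dots,x_j$ and any signs,

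$$\mathbb E\Big\|\prod_{i\le j}(T_{\pm e_{x_i}}-1)\,\Pi g\Big\|^2\le\tau^j\|g\|^2. \tag{1}$$

The class of *tests* $\mathcal F(p,\tau)$ consists of the functions

$$F(w)=\|U_pT_{\pm w}\Pi\cdots U_1T_{\pm w}\Pi g\|^2, \tag{2}$$

where $\|g\|\le1$, the $U_j$ are linear contractions, and $g$, the $U_j$ and the signs do not depend on $w$. The class is closed under $F\mapsto F(\cdot+w_0)$, since the extra translations can be absorbed into the $U_j$.

## 4 Limits of Distribution Features

### 4.1 Adaptive features

**Theorem 1** *Fix $\alpha\ge1$, $\varepsilon>0$ and an integer $p\ge1$. Let $d$ be sufficiently large and $n=2^d$. Every $p$-round protocol that $\alpha$-approximates EMD between bags of $n$ points in $\{0,1\}^d$ costs at least $n^{1-\varepsilon}$ bits. This holds for both the Hamming and the Euclidean ground distance.*

There are fewer than $2^{2n}$ such bags, so one message of $2n$ bits gives the exact distance. Thus a large constant error and a large constant number of rounds together cannot improve on the exponent of sending the whole histogram.

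### 4.2 Additive error and large factors

**Theorem 2** *Let $d$ be sufficiently large, $n=2^d$ and $0<\delta\le10^{-3}$, and use the Hamming distance. Suppose an $s$-bit distribution feature distinguishes $\mathrm{EMD}\le20\delta d$ from $\mathrm{EMD}\ge d/30$ with probability at least $2/3$. Then*

$$s\ge\frac{\delta}{25}\,e^{\delta d/5}.$$

With $\delta=10^{-4}$, an additive error of one percent of the diameter needs $n^{\Omega(1)}$ bits.

With $\delta=1/(1000\alpha)$, features of $\operatorname{poly}(d)$ bits must have $\alpha=\Omega(d/\log d)$. This is optimal up to the factor $\log d$, because a standard $\ell_1$ sketch of the histogram achieves $\alpha=O(d)$.

### 4.3 Summary of the method

Theorem 1 follows from two lemmas. The first replaces a protocol by a test.

Let $z$ be uniform on $\{q+1,\dots,2q\}^V$. A *step* equals $0$ with probability $1/2$, and otherwise equals $e_x$ for uniform $x$. Let $\xi$ and $\xi'$ be sums of $m$ steps each, with all these variables independent.

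**Lemma 1** *Consider a deterministic protocol on $\mathbb Z^V\times\mathbb Z^V$ with $p$ messages followed by an answer bit, using at most $s$ bits in all. For every $\tau>0$ there is $F\in\mathcal F(p,\tau)$ such that, for every $w\in\mathbb Z^V$,*

$$\big|\Pr[\text{the protocol accepts }(z+\xi,\ z+w+\xi')]-F(w)\big|\le2p\sqrt{\frac{4/q+32s/m}{\tau}}.$$

In the Fourier basis, $T_w$ is a phase query to $w$, and $\Pi$ limits the total strength of that query. The second lemma gives two inputs that $p$ such queries cannot distinguish.

**Lemma 2** *Fix $p\ge1$ and $\varepsilon,\delta\in(0,1)$. There are $\rho>0$ and finitely supported distributions $\Lambda_0,\Lambda_1$ on patterns, all independent of $d$, with atoms marked real or auxiliary, such that:*

*(a) Under each distribution, the expected number of real atoms of each sign is $\rho/2$, and the expected number of auxiliary atoms is at most $\delta\rho$.*

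*(b) Under $\Lambda_0$, the real atoms form pairs of opposite sign, and the partition separates each pair with probability $\delta$.*

*(c) Under $\Lambda_1$, all real atoms of a pattern have the same sign.*

*(d) Uniformly over $F\in\mathcal F(p,2^{-\varepsilon d/4})$,*

$$\big|\mathbb E_{\Lambda_0}F(w_S)-\mathbb E_{\Lambda_1}F(w_S)\big|=O(2^{-d}).$$

The patterns are built from graphs. A test can effectively inspect only a bounded number of balls in a graph, and each query enlarges them by a bounded radius. We choose two graphs with identical statistics on single balls. The joint statistics of distant balls are then corrected by rare patterns that contribute few atoms in expectation.

## 5 Applications

### 5.1 Data streams

**Corollary 1** *Fix $\alpha$, $\varepsilon>0$ and a number of passes. Any streaming algorithm that $\alpha$-approximates EMD between two $n$-point bags in dimension $\log_2 n$ needs $\Omega(n^{1-\varepsilon})$ bits of memory, even if points are never deleted.*

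Indeed, if $A$ is streamed before $B$, then $P$ passes give a protocol whose $2P-1$ messages are memory states. So the two-pass factor $\tilde O(\log n)$ of [8] cannot be made constant by adding a constant number of passes, even with memory $n^{0.99}$. This separates EMD from the minimum spanning tree [7].

### 5.2 Data-dependent codebooks

Suppose both bags are summarized in each of a fixed number of stages, using maps that may depend on all earlier summaries. Examples are refitting a codebook to the two images, or choosing Nyström landmarks from them. Each stage takes two messages, so Theorem 1 applies to the total length of the summaries.

## 6 Conclusion and Discussion

The compact representations available for kernel distances do not extend to high-dimensional EMD, and bounded adaptivity does not restore them.

The results have three limitations. The dimension at which Theorem 1 takes effect grows very quickly with $\alpha$, $p$ and $1/\varepsilon$. Its hard bags share most of their points, so it concerns relative error; Theorem 2 covers additive error, but with a small exponent and no adaptivity. Finally, we prove nothing for an unrestricted number of rounds.

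## APPENDIX

### Proof 1 (to Theorem 1)

Let $\varepsilon<1/2$. We show that $2^{(1-\varepsilon)d}$ bits are needed for bags in $\{0,1\}^d$ of any size $n\ge2^{(1+\varepsilon)d}$. Applied to a subcube of dimension $\lfloor\log_2 n/(1+\varepsilon)\rfloor$, this gives the bound $n^{1-2\varepsilon}$, which suffices.

Choose $\beta\in(0,1/2)$ with $h_2(\beta)<\varepsilon/4$, and then $\delta\le1/8$ with $(\beta/\delta)^\theta>160\alpha$. Take $\Lambda_0,\Lambda_1$ from Lemma 2, and let $C$ bound the sizes of their patterns. Put

$$N=\lceil2^{(1-\varepsilon/4)d}\rceil,\qquad m=\lceil N/d\rceil,\qquad q=\lceil2^{\varepsilon d/2}\rceil,\qquad\tau=2^{-\varepsilon d/4}.$$

In case $b\in\{0,1\}$, let $w$ be the sum of $N$ independent vectors $w_S$ with $S\sim\Lambda_b$. Alice's histogram is $z+\xi$ and Bob's is $z+w+\xi'$. Each player adds copies of the origin to reach $n$ points, and uses a default bag if the vector is invalid.

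Both totals are at most $2q2^d+O(N)\le n$. A negative entry requires more than $q/C$ patterns to hit one point, which has probability at most $2^d(NC2^{-d})^{q/C}=o(1)$. Outside this event,

$$n\,\mathrm{EMD}(A,B)=\|v\|_*,\qquad v=w+\xi'-\xi.$$

**Case 0.** A real pair has expected Hamming distance $\delta d/2$. Every other atom or step contributes at most $d^\theta$. By Jensen's inequality,

$$\mathbb E\|v\|_*\le\rho N\big(\tfrac12(\delta d)^\theta+\delta d^\theta\big)+2md^\theta\le2\rho N(\delta d)^\theta.$$

Hence $\|v\|_*\le40\rho N(\delta d)^\theta$ with probability at least $0.95$.

**Case 1.** Real atoms of opposite signs belong to different patterns, so their positions are independent. The expected number of such pairs within Hamming distance $\beta d$ is at most

$$(CN)^2\,2^{(h_2(\beta)-1)d}=o(N).$$

With probability $1-o(1)$, there are $o(N)$ such pairs, $(\rho/2+o(1))N$ real atoms of each sign, and at most $(\delta\rho+o(1))N$ auxiliary atoms and steps.

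Let $f$ be the ground distance to the set of negative real atoms, truncated at $(\beta d)^\theta$. Testing against $f-f(0)$ gives

$$\|v\|_*\ge\big(\tfrac12-\delta-o(1)\big)\rho N(\beta d)^\theta\ge\tfrac14\rho N(\beta d)^\theta.$$

**Conclusion.** The two bounds differ by a factor greater than $\alpha$. Thresholding an $\alpha$-approximation therefore gives acceptance probabilities that differ by at least $1/4$. Fix the protocol's randomness so that this remains true.

If its cost is below $2^{(1-\varepsilon)d}$, the error in Lemma 1 is $o(1)$. The resulting test $F$ then has expectations differing by at least $1/4-o(1)$.

Now replace the $N$ patterns one at a time, conditioning on the others. Since tests are closed under translation, Lemma 2(d) bounds the total difference by $O(N2^{-d})=o(1)$. This is a contradiction. ∎

### Proof 2 (to Theorem 2)

By the Gilbert–Varshamov bound, there is a subspace $\mathcal C\subset\mathbb F_2^d$ whose dual has dimension $\lceil d/2\rceil$ and minimum weight at least $d/10$.

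A *near pair* $(X,Y)$ consists of a uniform coset $X$ of $\mathcal C$ and its translate by a vector of independent Bernoulli($\delta$) bits. The characters of the quotient are indexed by $u\in\mathcal C^\perp$, and this noise multiplies them by $(1-2\delta)^{|u|}$. Hence

$$\operatorname{Cov}(f(X),g(Y))=\langle Wf,g\rangle,\qquad\|W\|\le\lambda:=e^{-\delta d/5},$$

with norms and inner products taken under the uniform distribution.

Each bag consists of $M=2^{\lfloor d/5\rfloor}$ random cosets, with all points repeated equally to reach size $n$.

- In the near case, $M-\lfloor\delta M\rfloor$ of the pairs of cosets are near pairs, and everything else is independent. Then $\mathbb E\,\mathrm{EMD}\le2\delta d$, so $\mathrm{EMD}\le20\delta d$ with probability at least $0.9$.
- In the far case, all cosets are independent. A given coset of $A$ is within $d/25$ of $B$ with probability at most $M2^{(h_2(0.04)-1/2)d}=o(1)$. So $\mathrm{EMD}\ge d/30$ with probability $1-o(1)$.

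For some fixed feature map, the two laws of the pair of features therefore have total variation distance at least $1/4$.

Replace the near pairs by independent pairs one at a time. Condition on all other pairs, except the $\lfloor\delta M\rfloor$ that are always independent. Given the current pair $(X,Y)$, the two features are independent, with laws $(P_u(X))_u$ and $(P'_v(Y))_v$.

The first feature depends symmetrically on $\lfloor\delta M\rfloor+1$ independent cosets. Its mutual information with $X$ is therefore at most $\sigma=s/(\delta M)$. Put

$$a_u=\sqrt{P_u}-\sqrt{\mathbb EP_u},\qquad a=\sum_ua_u^2.$$

Relative entropy dominates squared Hellinger distance, so $\mathbb Ea\le\sigma$. Also $a\le2$. Thus

$$\|a\|^2\le2\sigma,\qquad\sum_u\sqrt{\mathbb EP_u}\,\|a_u\|\le\sqrt\sigma.$$

Define $b_v$ and $b$ likewise from $P'$. In $\sum_{u,v}|\operatorname{Cov}(P_u,P'_v)|$, expand $P_u=\mathbb EP_u+2\sqrt{\mathbb EP_u}\,a_u+a_u^2$, and similarly $P'_v$.

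- The two linear parts contribute at most $4\lambda\sigma$.
- Each of the two mixed terms contributes at most $2\sqrt2\lambda\sigma$, because $\sum_v|\langle Wa_u,b_v^2\rangle|\le\langle|Wa_u|,b\rangle$.
- The two quadratic parts contribute at most $\mathbb E[a(X)b(Y)]+\mathbb Ea\,\mathbb Eb\le2\sigma^2+2\lambda\sigma$.

One replacement thus costs at most $6\lambda\sigma+\sigma^2$ in total variation. Put $y=\lambda s/\delta$. Since $M^{-1/2}\le\lambda$, summing gives $1/4\le6y+y^2$, and so $y\ge1/25$. ∎

### Proof 3 (to Lemma 1)

Regard $\xi,\xi'$ as private randomness and the answer as message $p+1$. Let $P_j(\cdot\mid u,v)$ be the law of the first $j$ messages on input $(u+\xi,v+\xi')$. Write $\phi(u,v)=\sqrt{P_j(\cdot\mid u,v)}$, a unit vector.

**Sensitivity.** Fix $u,v$, and add one more independent step $\zeta$ to Alice's input. Her $m+1$ steps are independent and enter symmetrically, and the transcript has entropy at most $s$. Its mutual information with $\zeta$ is thus at most $s/m$. Consequently

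$$\mathbb E\|\phi(u+\zeta,v)-\bar\phi\|^2\le s/m,$$

where $\bar\phi$ is the square root of the averaged law. Since $\zeta=0$ with probability $1/2$, the triangle inequality gives

$$\mathbb E_x\|\phi(u+e_x,v)-\phi(u,v)\|^2\le4s/m.$$

The same holds for Bob.

The probability of a transcript is a function of $u$ times a function of $v$. This gives the cut-and-paste identity

$$\|\phi(u+e_x,v+e_x)-\phi(u,v)\|=\|\phi(u+e_x,v)-\phi(u,v+e_x)\|.$$

By the triangle inequality through $\phi(u,v)$,

$$\mathbb E_x\|\phi(u+e_x,v+e_x)-\phi(u,v)\|^2\le16s/m. \tag{3}$$

**Operators.** Let $\Omega$ be the set of partial transcripts. By the same factorization, the conditional law of message $j$ depends only on the history $\omega$ and the speaker's input $u$. Call it $\kappa_j(\cdot\mid u,\omega)$, defined arbitrarily on impossible histories. Set

$$(M_jh)(u,\omega\mu)=h(u,\omega)\sqrt{\kappa_j(\mu\mid u,\omega)}$$

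on transcripts $\omega\mu$ with $j$ messages, and zero elsewhere. This is a contraction.

Let $\pi$ be the law of $z$, placed on the empty transcript. Define $h_1=M_1\sqrt\pi$ and $h_{j+1}=M_{j+1}T_{\pm w}h_j$, with signs alternating from $+$. Each translation changes the first argument to the next speaker's input. By induction, $h_j$ is a translate of

$$(u,\omega)\mapsto\sqrt{\pi(u)\,P_j(\omega\mid u,u+w)}.$$

The acceptance probability is the squared norm of the accepting part of $h_{p+1}$.

**Truncation.** We have $\|T_{e_x}\sqrt\pi-\sqrt\pi\|^2=2/q$. Together with (3), this gives

$$\langle h_j,Qh_j\rangle\le\sigma:=4/q+32s/m.$$

Hence $\|h_j-\Pi h_j\|\le\sqrt{\sigma/\tau}$.

Insert $\Pi$ before each of the $p$ translations. By telescoping, the final vector changes by at most $p\sqrt{\sigma/\tau}$. The squared norm of its accepting part changes by at most twice this amount, and it now has the form (2). ∎

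### Proof 4 (to Lemma 2)

Put $\tau=2^{-\varepsilon d/4}$ and $k=\lceil12/\varepsilon\rceil$. Choose an integer $r$ with $k^2(1-\delta)^r\le2^{-k}$, and set $R=pr$ and $L=6kR$. All patterns and coefficients below are independent of $d$.

Write $[S]$ for the law of $w_S$, and put

$$\langle S\rangle=\sum_{I\subseteq S}(-1)^{|S\setminus I|}[I],\qquad\text{so that}\qquad[S]=\sum_{I\subseteq S}\langle I\rangle.$$

Consider finite combinations $\sum c_S[S]$.

- The *mass* of a combination is $\sum|c_S||S|$.
- It is *invisible* if its integral against every $F\in\mathcal F(p,\tau)$ is $O(2^{-d})$, uniformly in $F$.
- It is *removable* if, for every $\gamma>0$, it is the sum of an invisible combination and one of mass at most $\gamma$.

Removable combinations form a linear space that contains $[\emptyset]$.

**Step 1: a criterion for invisibility.** Call a sequence $\mathbf I=(I_1,\dots,I_p)$ of subsets of $S$ *fresh* if there are distinct atoms $a_i\in I_{j_i}$, $1\le i\le k$, for which the following event has probability at least $1-2^{-k}$:

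> For every $i$, the block of $a_i$ contains no other selected atom and no atom of $I_1\cup\dots\cup I_{j_i-1}$.

*Claim.* Suppose that whenever two sequences together cover $S$, one of them is fresh. Then $\langle S\rangle$ is invisible.

Take $F$ as in (2) and place $S$. Define

$$g_{\mathbf I}=U_pD_p\Pi\cdots U_1D_1\Pi g,\qquad D_j=\prod_{a\in I_j}(T_{\pm w_a}-1),$$

using the sign of the $j$th translation in (2). Expanding the translations gives $F(w_S)=\sum_{\mathbf I,\mathbf I'}\langle g_{\mathbf I},g_{\mathbf I'}\rangle$. By inclusion–exclusion, $\int F\,d\langle S\rangle$ is the expectation of the same sum, restricted to pairs that cover $S$. We always have $\|g_{\mathbf I}\|\le2^{p|S|}$. It therefore suffices to prove $\mathbb E\|g_{\mathbf I}\|^2=O(2^{-2d})$ for fresh $\mathbf I$.

Condition on the $d$ partitions, and let $b$ count the coordinates in which the event fails. The vector entering stage $j$ depends only on the positions of $I_1\cup\dots\cup I_{j-1}$. Given these positions, the $k_j$ atoms selected at stage $j$ have independent uniform bits in the other $d-b$ coordinates. Their joint density relative to the uniform law is thus at most $2^{bk_j}$.

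By (1), stage $j$ multiplies the expected squared norm by at most $4^{|S|}(2^b\tau)^{k_j}$. Moreover $\sum_jk_j=k$ and $\mathbb E2^{bk}\le2^d$. Therefore

$$\mathbb E\|g_{\mathbf I}\|^2\le4^{p|S|}\,2^d\tau^k=O(2^{-2d}).$$

**Step 2: removing patterns that split.** Say that $S$ *splits* if it is a disjoint union of nonempty parts $S^1,S^2$ such that the probability that some block meets both is at most $2^{-k}$.

*Claim.* If $S$ splits, then $\langle S\rangle$ is removable.

Form a pattern $S(i,j)$ from $i$ copies of $S^1$ and $j$ copies of $S^2$. To partition it, first draw a partition of $S$. If no block meets both parts, give every copy its own separate copies of the blocks. Otherwise, put all copies of an atom in the block of the original. Then $S(1,1)=S$.

If $I\subseteq S(i,j)$ meets at least $2k$ copies, then $\langle I\rangle$ is invisible. Indeed, one of any two sequences covering $I$ meets $k$ copies. Selecting an atom from each of these copies, at the first stage that meets it, shows that this sequence is fresh.

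Now condition on all $d$ partitions of $S$, and on the bits in the coordinates where a block meets both parts. The placed copies become independent. Let $\mu_1,\mu_2$ be the conditional laws of their signed histograms. With products denoting convolution, and $1$ the point mass at zero,

$$[S(i,j)]=\mathbb E\,\mu_1^i\mu_2^j=\sum_{u,v}\binom iu\binom jv E_{uv},\qquad E_{uv}=\mathbb E(\mu_1-1)^u(\mu_2-1)^v.$$

Here $E_{uv}$ is the sum of $\langle I\rangle$ over the subsets $I\subseteq S(u,v)$ that meet every copy. It is therefore invisible when $u+v\ge2k$.

Let $\ell_0,\dots,\ell_{2k}$ be the Lagrange polynomials for the nodes $0,\dots,2k$. For a large integer $K$, put $c_i=\ell_i(1/K)-\ell_i(0)=O(1/K)$. Then $\sum_ic_iP(iK)=P(1)-P(0)$ for every polynomial $P$ of degree at most $2k$. In particular, for $u\le2k$, the sum $\sum_ic_i\binom{iK}{u}$ is $1$ if $u=1$ and $0$ otherwise. Hence

$$\sum_{i,j}c_ic_j[S(iK,jK)]=E_{11}+\text{an invisible combination}.$$

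The left side has mass $O(1/K)$, so $E_{11}$ is removable. Finally, $E_{11}-\langle S\rangle$ is a sum of terms $\langle I\rangle$ over smaller patterns that split. Induction on $|S|$ proves the claim.

**Step 3: two graphs with the same local types.** In a graph with signed vertices, let $t_0(v)$ be the sign of $v$. Let $t_{j+1}(v)$ consist of that sign and the multiset $\{t_j(u):u\sim v\}$. Note that $t_{j+1}$ determines $t_j$.

Following [11], we construct graphs $G_0,G_1$ on a common vertex set, with edges only between opposite signs, such that:

- every vertex has the same $t_L$ in both graphs;
- at most a $\delta/4$ fraction of the vertices are auxiliary;
- the real vertices have a perfect matching in $G_0$;
- no component of $G_1$ contains real vertices of both signs.

Start with $K^2$ real and $K$ auxiliary vertices of each sign. In $G_0$, take a perfect matching on the real vertices and a complete bipartite graph on the auxiliary ones. In $G_1$, take disjoint stars, each with an auxiliary center and $K$ real leaves. The types $t_1$ agree.

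Suppose the types $t_j$ agree, with $j\ge1$, and let $\Delta$ be the maximum degree. Take $K'$ disjoint copies of each graph. For each old vertex $v$, add $\Delta-\deg v$ auxiliary *hubs* of the opposite sign, each adjacent to all $K'$ copies of $v$.

For every $i$, the new type $t_{i+1}$ of a copy of $v$ is a function of the old $t_i(v)$, and so is that of a hub of $v$. These functions are the same in both graphs. For $i=0$ this holds because all copies have degree $\Delta$ and all hubs have degree $K'$. For the inductive step, the old $t_{i+1}(v)$ determines $t_i(v)$, the types $t_i$ of the old neighbors, and the number of hubs.

So the new types $t_{j+1}$ agree. The matching and component properties persist, and the auxiliary fraction grows by at most $\Delta/K'$. Repeating with sufficiently large $K$ and $K'$ gives the required graphs.

The type $t_L(v)$ determines the signed tree of non-backtracking walks of length at most $L$ from $v$. To see this, note that the depth-$j$ branch at $v$ pointing away from a neighbor $u$ is determined by $t_j(v)$ and $t_{j-1}(u)$: delete one occurrence of the latter from the multiset of neighbors and recurse.

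**Step 4: turning graphs into patterns.** From now on, let $\Delta\ge2$ be the final maximum degree, and put $\ell=2\Delta^{R+1}+r+2L$.

For a graph $H$, let $\widehat H$ have vertices $(v,y)$ with $y\in\mathbb F_2^{E(H)}$. Each edge $e=uv$ gives edges from $(u,y)$ to $(v,y+1_e)$, labeled $e$. This is a cover of $H$. A cycle in it projects to a closed non-backtracking walk that uses every edge an even number of times, so the girth at least doubles.

Iterate this construction to obtain covers $H_b$ of $G_b$ with girth greater than $2\ell$. Then pass once more to $\widehat H_b$. Signs and marks are inherited, and all fibers over $G_b$ have equal size.

Make each component $X$ of $\widehat H_b$ a pattern as follows. Choose $J\subseteq E(H_b)$ by including each edge independently with probability $\delta$. Put two vertices in the same block when their vectors $y$ agree on $J$. Adjacent vertices are then separated with probability $\delta$. All distances below are graph distances in $X$.

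*(i) A ball of radius $L$, as a rooted pattern with its distances, is determined by the type $t_L$ of its center.*

By the girth bound, the ball is an isometric tree with distinct edge labels. Its partition is obtained by cutting edges independently with probability $\delta$. Step 3 determines the signed tree.

*(ii) Suppose two balls have radii $r_1,r_2\le R$ and centers at distance at least $r_1+r_2+r$. Then the probability that some block meets both is at most $(1-\delta)^r$.*

Let the centers be $(u,y)$ and $(v,y')$, and view $Y=y+y'$ as an edge set of $H_b$. It suffices to find $r$ elements of $Y$ that label no edge of either ball. Each such coordinate is constant on both balls, with different values.

If $|Y|\ge\ell$, these elements exist because each ball has at most $\Delta^{R+1}$ edges.

If $|Y|<\ell$, then $Y$ is a forest. Since the centers lie in one component, its boundary modulo two is $u+v$. Thus $Y$ is a path from $u$ to $v$. Its lift joins the centers, so $|Y|\ge r_1+r_2+r$. By the girth bound it is a geodesic of $H_b$. At most $r_1+r_2$ of its edges can therefore label edges of the balls. This proves (ii).

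**Step 5: every $S\subseteq X$ of diameter greater than $L$ has removable $\langle S\rangle$.**

First suppose that $S$ cannot be covered by $2k$ balls of radius $R$. Of any two sequences covering $S$, one has a union that cannot be covered by $k$ such balls. Process this sequence in the order $j=1,\dots,p$. At stage $j$, keep selecting atoms of $I_j$ at distance greater than $jr$ from all atoms selected so far. Stop when $k$ atoms have been selected. This must happen, since otherwise fewer than $k$ balls of radius $pr=R$ would cover the union.

When an atom is selected at stage $j$, all of $I_1\cup\dots\cup I_{j-1}$ lies in the balls of radius $(j-1)r$ around the earlier selections. Apply (ii) to the new atom and each of these balls. The total failure probability is at most $k^2(1-\delta)^r\le2^{-k}$. The sequence is therefore fresh, and $\langle S\rangle$ is invisible by Step 1.

Now suppose that $S$ is covered by at most $2k$ balls of radius $R$, each meeting $S$. Link two centers if their distance is less than $3R$. If the links connected all centers, the diameter of $S$ would be at most $2R+3R(2k-1)\le L$. So the centers fall into two groups with no link between them. Applying (ii) to the at most $k^2$ pairs across the groups shows that $S$ splits. Step 2 applies.

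**Step 6: the two distributions.** Let

$$\Gamma_b=\frac1{|V(\widehat H_b)|}\sum_X[X],$$

where $X$ ranges over the components of $\widehat H_b$. Expand each $[X]$ into the terms $\langle S\rangle$. The nonempty sets of diameter at most $L$ contribute the average, over vertices $v$, of

$$\sum_{S\ni v,\ \operatorname{diam}S\le L}\frac{\langle S\rangle}{|S|}.$$

By (i), this sum depends only on $t_L(v)$. The types have the same distribution for $b=0$ and $b=1$, so these contributions cancel. By Step 5, $\Gamma_0-\Gamma_1$ is removable.

We can therefore choose combinations $J_0,J_1$ with nonnegative coefficients and mass at most $\delta/4$ such that

$$(\Gamma_0+J_0)-(\Gamma_1+J_1)$$

is invisible. Mark all atoms of $J_0$ and $J_1$ as auxiliary.

The constant $1$ is a test: in (2), take a unit vector in the range of $\Pi$ and identity operators. So the total coefficients of the two sides differ by $O(2^{-d})$. They are independent of $d$, and hence equal. Divide by this common total to obtain $\Lambda_0$ and $\Lambda_1$.

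Before this division, each side has the same real mass, which is at least $1-\delta/4$ and is divided equally between the signs. Each side has auxiliary mass at most $\delta/2$. This gives (a). The matching and component properties lift to covers, giving (b) and (c). Invisibility gives (d). ∎
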